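**Hypothesis Boosting by Counting.**

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of the main theorem of Kearns's note on hypothesis boosting ([K88], Theorem 4). Informally, the theorem says that an efficient algorithm that is right on all positive examples and on a noticeable fraction of the negative ones, under every distribution, can be made arbitrarily accurate. Our proof rests on the fact that a list of $L$ points can lose a point at most $L$ times. It needs no stopping rule, no tail bound and no generalization theorem.

With one further ingredient, the same argument settles the question that [K88] left open, and that Schapire [S90] was the first to answer: weak learnability implies strong learnability. Both theorems are thus known, and our contribution lies in the proofs. We start by recalling the model, which is that of [V84].

Let $C$ be a class of representations of Boolean functions, and let $c \in C$ be a target of length $|c|$ defined on $\{0,1\}^k$. Oracles POS and NEG return independent draws from arbitrary distributions $D^+$ on $c^{-1}(1)$ and $D^-$ on $c^{-1}(0)$. A hypothesis $h$ *accepts* $x$ if $h(x)=1$ and *rejects* $x$ otherwise. Its *error* on a distribution is the probability that $h(x) \neq c(x)$. Hypotheses may come from any class of representations that can be evaluated in polynomial time.

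Each of the following notions asks for an algorithm that is given $0<\delta<1$ and runs in time polynomial in $\frac1\delta$, $|c|$ and $k$. For every target and every pair of distributions, it must *succeed* with probability at least $1-\delta$, in the following sense.

- For $C$ to be *strongly learnable*, the hypothesis must have error at most $\epsilon$ on both distributions. Here $0<\epsilon<1$ is a further input, and the time may also be polynomial in $\frac1\epsilon$.
- For $C$ to be *weakly learnable*, the hypothesis must have error at most $\frac12-\frac1p$ on both distributions.
- For $C$ to be *skew learnable*, the hypothesis must have error zero on $D^+$ and at most $1-\frac1p$ on $D^-$. There is also a dual form, with $D^+$ and $D^-$ exchanged.

Here $p=p(|c|,k)$ is a polynomial, whose value we may take to be a positive integer. As in [K88], where $p$ determines the number of runs, the boosting algorithm is allowed to use this value. The standard way of doing without it is given near the end.

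The proof in [K88] runs the skew learner repeatedly and outputs the conjunction of its hypotheses, and so does ours. The difference is in the filter. Kearns's filter waits for a negative example that all earlier hypotheses accept. Ours looks at a fixed number of examples and always returns one of them. Every filter is then a function of the same kind of list, so we can analyze all of them together on a single list.

**Theorem 1.** If $C$ is skew learnable, then $C$ is strongly learnable.

**Proof:** Let $A$ be a skew learner with error zero on $D^+$. (For the dual form, exchange the two labels throughout.) Put
$$L=\left\lceil \frac{\ln 2p}{\epsilon}\right\rceil, \qquad T=2pL.$$
A *batch* is a list $b$ of $L$ independent draws from $D^-$. We run $A$ a total of $T$ times, with confidence parameter $\delta/T$, to obtain $h_1,\ldots,h_T$. Let $f_t(b)$ be the first point of $b$ accepted by all of $h_1,\ldots,h_{t-1}$, or simply the first point of $b$ if there is no such point. In run $t$ we leave POS unchanged, and answer each call to NEG with $f_t(b)$ for a fresh batch $b$. We output $h=h_1\wedge\cdots\wedge h_T$. A call costs at most $L$ draws and $LT$ evaluations, so the time is polynomial.

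Given the earlier hypotheses, the answers to NEG in run $t$ are independent draws from one distribution on $c^{-1}(0)$. The guarantee of $A$ therefore applies, and with probability at least $1-\delta$ all $T$ runs succeed. Fix any $h_1,\ldots,h_T$ for which they do. Then $h$ has error zero on $D^+$. Let $\eta$ be its error on $D^-$.

Draw one more batch $b$, and let $N$ be the number of $t$ for which $h_t$ rejects $f_t(b)$. Since run $t$ succeeded, each $t$ is counted with probability at least $1/p$. If $h$ accepts some point of $b$, then every $f_t(b)$ is accepted by $h_1,\ldots,h_{t-1}$. In this case each $t$ that is counted rejects a point of $b$ for the first time, so $N\le L$. The remaining case has probability $(1-\eta)^L$, and there $N \le T$. Hence
$$\frac Tp\;\le\;\mathbf E[N]\;\le\;L+T(1-\eta)^L .$$
As $T=2pL$, this says that $\frac1{2p}\le(1-\eta)^L\le e^{-\eta L}$, and so $\eta\le\epsilon$. ♠

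Note that the proof also covers the relaxed form of skew learning in [K88], where the error on $D^+$ is not zero but can be made as small as requested. We request $\epsilon/T$ in each run, and the conjunction has error at most $\epsilon$ on $D^+$.

Let us compare this with the two earlier proofs that we know. The first is the sketch in [K88], which conditions $D^-$ on the mistakes of the current conjunction so that each run shrinks the error by a fixed factor. Its filter slows down as the error falls, and never returns once the error is zero. To complete the sketch one must add a rule for giving up, show by a tail bound that the rule rarely fires while the error is large, and account for interrupted runs of $A$. The second proof draws a sample, covers its negative points greedily in the manner of [H88], and then bounds the length of the result in order to apply Occam's Razor [BEHW87]. Each thus has two parts, a progress argument and a statistical argument. In Theorem 1 the count of $N$ does the work of both. The batch used in the count is never seen by the algorithm, so the inequality concerns the true error from the outset. The only way for the algorithm to fail is for $A$ to fail.

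Note also that the new filter does not force us to make more runs than the old one, beyond a constant factor. Suppose that $g=h_1\wedge\cdots\wedge h_{t-1}$ still has error above $\epsilon$ on $D^-$. Then a batch contains no point accepted by $g$ with probability at most $e^{-\epsilon L}\le\frac1{2p}$. Given that it contains one, $f_t(b)$ is distributed as $D^-$ conditioned on $g=1$. A successful $h_t$ therefore removes at least a fraction $\frac1p-\frac1{2p}$ of the error of $g$, and $\lceil 2p\ln\frac1\epsilon\rceil$ runs are enough. Theorem 1 does not need this refinement.

We now turn to weak learning. Since no hypothesis can be trusted on either side, we replace the conjunction by a majority vote, and have the filter return the point of the batch that has been misclassified most often. The only obstacle is the possibility of ties. We make these rare by giving each point a random head start, a device due to Hannan [H57] and developed by Kalai and Vempala [KV05].

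**Theorem 2.** If $C$ is weakly learnable, then $C$ is strongly learnable.

**Proof:** Let $A$ be a weak learner. Take $L$ as before, let $K$ be the least power of two that is at least $4pL$, and put $T=4pK$. A *batch* for a distribution $D$ now consists of points $x_1,\ldots,x_L$ drawn from $D$ and integers $r_1,\ldots,r_L$ drawn uniformly from $\{1,\ldots,K\}$, all independently. The *score* of position $i$ at time $t$ is $r_i$ plus the number of hypotheses among $h_1,\ldots,h_t$ that err on $x_i$. We can compute it, since we know which oracle produced $x_i$. Let $f_t(b)$ be the point in the first position of highest score at time $t-1$.

We run $A$ a total of $T$ times with confidence parameter $\delta/T$. In run $t$, which produces $h_t$, a call to either oracle is answered with $f_t(b)$ for a fresh batch $b$ from that oracle. We output the majority vote $h$ of $h_1,\ldots,h_T$, with a tied vote counted as positive. As before, the time is polynomial and all runs succeed with probability at least $1-\delta$. Fix any $h_1,\ldots,h_T$ for which they do. Let $D$ be either $D^+$ or $D^-$, and let $\eta$ be the error of $h$ on $D$.

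Draw one more batch $b$ for $D$, and let $S_t$ be its highest score at time $t$. Scores are integers and rise by at most one at each step. So $S_t-S_{t-1}$ is $0$ or $1$, and it can be $1$ only if $h_t$ errs on $f_t(b)$ or the highest score at time $t-1$ is shared. The first event has probability at most $\frac12-\frac1p$, since run $t$ succeeded. The second has probability at most $\frac LK\le\frac1{4p}$: for each $i$, once the rest of the batch is fixed, at most one value of $r_i$ makes score $i$ equal to the highest of the other scores. Since $S_0\le K=\frac T{4p}$, we obtain
$$\mathbf E[S_T]\;\le\;\frac T{4p}+T\left(\frac12-\frac1p+\frac1{4p}\right)\;=\;\frac T2\left(1-\frac1p\right).$$
On the other hand, $S_T$ is positive, and it is at least $T/2$ whenever $h$ errs on some point of $b$. Thus
$$\mathbf E[S_T]\;\ge\;\frac T2\left(1-(1-\eta)^L\right).$$
Together these give $\frac1p\le(1-\eta)^L\le e^{-\eta L}$, and so $\eta\le\epsilon$. ♠

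The reduction makes polynomially many runs and spends $L$ draws on each example that $A$ requests, however long $A$ computes. It therefore also yields the result of [K88] on learning from polynomially many examples in exponential time (Theorem 2 there).

The short proofs of Theorem 2 known to us again have two parts. Those that reweight a fixed sample, such as AdaBoost [FS97], go on to invoke a generalization theorem. Those that reweight the target distribution, such as [F95], [BS07] and [F10], must sample by rejection and decide when to stop. (The recent boosters of [NR26] and [PT26] assume more than weak learnability: an online learner with small regret in the first case, and a class closed under XOR in the second.) Our proof has neither second part. The price is that it makes $O(p^2\log(p)/\epsilon)$ runs, where $O(p^2\log\frac1\epsilon)$ suffice by [F95].

Several of its ingredients come from elsewhere. The upper bound on $\mathbf E[S_T]$ is the analysis of following the perturbed leader [H57, KV05], specialized to integer scores. Freund and Schapire [FS96] showed that a low-regret strategy for choosing examples gives a booster, and the linear weights of Impagliazzo [I95] can be read as comparing a vote count with a random threshold. Training on the hardest members of a random batch is a known technique in optimization, analyzed for gradient methods in [KL20]. Passing from $(1-\eta)^L$ to $\eta$ is familiar from hardness amplification [Y82]. What we have not seen before is the use of a single fresh batch, followed through all the runs, in place of the statistical half of a boosting proof.

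For completeness we recall the usual way of proceeding when $p$ is not known (compare [HKLW91]); it is the same for any booster. For $j=1,2,\ldots$, run the construction with $2^j$, $\epsilon/4$ and $\delta/2$ in place of $p$, $\epsilon$ and $\delta$. Estimate both errors of the result to within $\epsilon/4$, with total failure probability at most $\delta/2^{j+1}$. By Chebyshev's inequality this takes a number of examples polynomial in $2^j$, $\frac1\epsilon$ and $\frac1\delta$. Halt when both estimates are at most $\epsilon/2$. With probability at least $1-\delta$, every estimate is accurate and the first stage with $2^j\ge p$ succeeds if it is reached. On this event we halt by that stage, hence in polynomial time, with both errors at most $\epsilon$. In this variant the time bound, like the accuracy, holds with probability at least $1-\delta$.

We close with a question. The three algorithms proposed at the end of [K88] all train on the failures of earlier hypotheses and then take a plain majority vote. The algorithm of Theorem 2 is of the same kind, except that it judges an example against the others in its batch, and that it uses head starts. It would be interesting to know whether some deterministic rule for choosing from the batch admits an equally short proof.
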